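\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\cD}{\mathcal{D}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\par\medskip}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\begin{document}

\title{An index theorem for bandits with a known optimal mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Knowing the optimal mean of a stochastic bandit allows a regret that is bounded in time. It also makes the arms dependent, so that Gittins' theorem does not apply. We solve this problem exactly. For a product prior conditioned on the optimal mean, and under a mild testability condition, an explicit index policy minimizes the total undiscounted Bayesian regret. This remains true when a basis of a matroid is played in each round. In the symmetric case, the optimal regret per suboptimal arm is the area under the curve of cost against level for optimal sequential tests of a single arm. We then prove three further results. With a unique optimal arm, Thompson Sampling from a gap-weighted prior is within a sharp factor $2$ of the Bayes-optimal regret. In one-parameter models, every additive time-uniform regret bound that some policy satisfies is also satisfied by pulling the arm with the largest $p$-value. Finally, we find the optimal regret, with its leading constant, for many arms of finitely many types known up to a permutation.
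\end{abstract}

\section{Introduction}
An agent faces $K$ arms. Arm $i$ has an unknown reward distribution $\nu_i$ on $\R$, and its successive pulls return $X_{i,1},X_{i,2},\ldots$. Given $\theta=(\nu_1,\ldots,\nu_K)$, all rewards are independent and $X_{i,s}\sim\nu_i$. A policy chooses arms using past rewards and an independent source of randomness. The agent knows the largest mean $\mu^*$, so the gap $\Delta_i=\mu^*-\int x\,\nu_i(dx)$ is a function of $\nu_i$ alone. Let $S=\{i:\Delta_i=0\}$ be the set of optimal arms, and let $T_i\le\infty$ be the total number of pulls of arm $i$. We study the total regret and its average under a prior $\pi$,
$$R(\theta)=\sum_{i=1}^K\Delta_i\,\E_\theta T_i,\qquad \BR=\int R(\theta)\,\pi(d\theta),$$
with $0\cdot\infty=0$. These are the suprema over $n$ of the usual $n$-round regrets. We write $\BR^*$ for the infimum of $\BR$ over all policies.

Lai and Robbins \cite{LR84} discovered that $R(\theta)$ can be finite. Bubeck, Perchet and Rigollet \cite{BPR13} gave explicit bounds, and named the exact dependence of the regret on the parameters as a main open problem; see also \cite{LM14,GMS19}. Bubeck and Liu \cite{BL13} treated the knowledge of $\mu^*$ as a prior. This prior is not a product, which puts it outside the theory of Gittins \cite{Git79}. They regarded the optimal policy for non-product priors as computationally out of reach in general, and showed instead that policies derived from Thompson Sampling \cite{Tho33} have bounded regret. The exact solutions that we know of allow only two distributions per arm: Feldman \cite{Fel62} and Keener \cite{Kee85} treat two arms and two hypotheses, and Rodman \cite{Rod78} extends Feldman's result to many arms.

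We consider priors of the form
\begin{equation}\label{eq:prior}
\pi(d\theta)=f(|S|)\,\rho_1(d\nu_1)\cdots\rho_K(d\nu_K),\qquad f\ge0,\quad f(0)=0,
\end{equation}
where each $\rho_i$ is a prior for one arm. The $\rho_i$ may be different and need not be parametric. The models of \cite[Sections 3 and 4]{BL13}, with a proper prior on the suboptimal means, have $f$ supported on $\{1\}$. More generally, independent means with continuous densities $h_i$, conditioned on their maximum being $\mu^*$, give such an $f$ and $\rho_i\propto h_i(\mu^*)\delta_{\mu^*}+h_i(x)\1\{x<\mu^*\}dx$. If each mean has an atom at $\mu^*$, the same conditioning gives an $f$ that is constant on $\{1,\ldots,K\}$.

Our main result, in Section \ref{sec:index}, is that an index policy is exactly optimal for (\ref{eq:prior}), together with a formula for $\BR^*$. The index of an arm depends neither on the other arms nor on $f$. The theorem extends to multiple plays and to matroids, whereas Gittins' discounted theorem fails already for multiple plays. The idea is to charge the regret of a suboptimal arm to the instance in which that arm is optimal too. This instance may have prior probability zero, but the policy can still be run on it, and the dependence between arms disappears from the charges. We then use Weber's prevailing-charge argument \cite{Web92}. Undiscounted and matroid index theorems for \emph{independent} Markov chains that must reach a target are due to \cite{DTW03} and \cite{GJSS19}, and the former was applied to the search for a biased coin in \cite{CK14}. Here the role of reaching the target is played by an event that is never observed, namely being pulled forever.

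Our second result, in Section \ref{sec:ts}, measures how well Thompson Sampling uses such a prior. Sellke and Valiant \cite{SV26} recently proved the conjecture of Guha and Munagala \cite{GM14} that it makes at most twice the optimal expected number of mistakes, at every horizon, when the arms are independent. For (\ref{eq:prior}) with a unique optimal arm we obtain the factor $2$ for the total number of mistakes. We also obtain it for the regret itself, once the prior is weighted by the gaps. On matroids we obtain a factor $4$ for mistakes.

The last two sections concern individual regret. Section \ref{sec:freq} answers the question of \cite{BPR13} for bounds that are sums over the arms, by characterizing all achievable bounds of this form. Section \ref{sec:perm} treats arms known up to a permutation, the motivating example of \cite{BL13}, which is analyzed there for $K=2$.

Our optimality statements are for the total regret, and hold at a fixed horizon $n$ only up to an additive $o(1)$ as $n\to\infty$. Some restriction on the prior is also unavoidable. If the law of $S$ is arbitrary, then even with noiseless rewards the problem contains min-sum set cover, which is NP-hard \cite{FLT04}.

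\section{A Bayes-optimal index policy}\label{sec:index}
Fix a matroid of rank $m\ge1$ on $[K]$. In each round the agent pulls all the arms of a basis and sees their rewards. The ordinary bandit is the case where the bases are the singletons, and multiple plays is the case where they are all the sets of size $m$. The prior is
$$\pi(d\theta)=F(S)\,\rho_1(d\nu_1)\cdots\rho_K(d\nu_K),\qquad F(A)=f(|A|)\,\1\{A\text{ contains a basis}\}.$$
From now on $\P$ and $\E$ refer to the \emph{product} prior $\rho_1\otimes\cdots\otimes\rho_K$. Policies are defined on all histories, so
$$\BR=\E\Big[F(S)\sum_j\Delta_jT_j\Big].$$
In this section and the next, $\Delta_i$ may be any nonnegative measurable function of $\nu_i$ with $\E\Delta_i<\infty$ and $0<\P(\Delta_i=0)<1$. For example, $\Delta_i\in\{0,1\}$ counts mistakes.

A \emph{test} of an arm is a stopping time $\tau\in\{0,1,\ldots,\infty\}$ of its reward sequence. Stopping means rejecting the arm, as in the tests of power one of \cite{RS74}. Call arm $i$ \emph{testable} if for every $\alpha>0$ it has a test with $\P(\tau<\infty\mid\Delta_i=0)\le\alpha$ and $\E[\Delta_i\tau]<\infty$. This holds for $1$-sub-Gaussian rewards whose positive gaps are at least $\varepsilon$. Indeed one can stop when $\sum_{u\le s}(\mu^*-X_{i,u}-\varepsilon/2)\ge\varepsilon^{-1}\log(1/\alpha)$, which takes $O_\varepsilon(1+\log(1/\alpha))$ pulls of a suboptimal arm on average.

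Define the index of a one-arm prior $r$ by
$$Y(r)=\inf_\tau\frac{\E_r[\Delta\tau]}{\P_r(\Delta=0,\ \tau=\infty)},$$
where the infimum is over tests with a positive denominator. It is the least regret per unit of probability of keeping an optimal arm forever. Let $\rho_{i,s}$ be the posterior obtained from $\rho_i$ and $X_{i,1},\ldots,X_{i,s}$, and put
$$Z_{i,s}=\max_{0\le u\le s}Y(\rho_{i,u}),\qquad Z_i=\sup_sZ_{i,s}.$$

\begin{figure}[h]
\centering
\fbox{\begin{minipage}{0.93\textwidth}
In each round, give arm $i$ the key $(Z_{i,s},i)$, where $s$ is the number of times it has been pulled so far. Keys are ordered lexicographically.

\smallskip
Ordinary bandit: pull the arm with the smallest key.

\smallskip
Matroid: pull the greedy basis, which consists of the arms that are not spanned by the arms with smaller keys.
\end{minipage}}
\caption{The index policy.}\label{fig:index}
\end{figure}

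Let $S^\circ=\{j\in S: S\setminus j\text{ contains a basis}\}$. For nonnegative random variables $W=(W_1,\ldots,W_K)$ define
$$\Psi(W)=\E\Big[f(|S|-1)\min_{\text{bases }B\subset S}\ \sum_{j\in B\cap S^\circ}W_j\Big],$$
where the integrand is $0$ if $S^\circ=\emptyset$.

\begin{theorem}\label{th:index}
If all arms are testable, the policy of Figure \ref{fig:index} minimizes $\BR$ over all policies, and $\BR^*=\Psi(Z)$. For the ordinary bandit this reads
$$\BR^*=\E\Big[\1\{|S|\ge2\}\,f(|S|-1)\min_{j\in S}Z_j\Big].$$
Moreover, the optimal $n$-round Bayesian regret increases to $\BR^*$ as $n\to\infty$.
\end{theorem}

Note the shift in the argument of $f$. When the prior guarantees exactly one optimal arm, the value is computed on instances with exactly two. Like the Gittins index, $Y$ is obtained from a one-arm dynamic program, given in (\ref{eq:dp}) below.

\medskip
\begin{proof}
Steps 1 and 2 concern a single arm, whose label we omit. We write $G=\{\Delta=0\}$, $C(\tau)=\E[\Delta\tau]$, and, for $0\le y<\infty$,
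$$\Phi_y(\tau)=y\,\P(G,\tau=\infty)-C(\tau),\qquad\tau_y=\min\{s:Z_s\ge y\},\qquad\tau_{y+}=\min\{s:Z_s>y\}.$$

\step{Step 1: $\tau_y$ maximizes $\Phi_y$.} Fix $y$. For a prior $r$, let $r'$ be the posterior after one reward, and set
\begin{equation}\label{eq:dp}
w_0(r)=y\,\P_r(G),\qquad w_{N+1}(r)=\big(\E_rw_N(r')-\E_r\Delta\big)_+.
\end{equation}
By backward induction, $w_N(r)=\max_\tau\{y\P_r(G,\tau\ge N)-\E_r[\Delta(\tau\wedge N)]\}$. The expression in braces decreases with $N$ to the value of $\Phi_y(\tau)$ under $r$. Hence $w_N$ decreases to a measurable function $w$ with $\sup_\tau\Phi_y(\tau)\le w(r)\le y\P_r(G)$. By bounded convergence, $w(r)=(\E_rw(r')-\E_r\Delta)_+$.

Let $r_s$ be the posterior after $s$ rewards and $\sigma=\min\{s:w(r_s)=0\}$. Iterating the last identity gives
$$w(r)=\E_r\big[w(r_{\sigma\wedge N})-\Delta(\sigma\wedge N)\big]\le y\P_r(G,\sigma>N)-\E_r[\Delta(\sigma\wedge N)].$$
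The right side tends to $\Phi_y(\sigma)$. Thus $w(r)=\max_\tau\Phi_y(\tau)$ and $\sigma$ is a maximizer. In particular $w(r)=0$ if and only if $Y(r)\ge y$. This shows that $Y$ is measurable and that $\sigma=\tau_y$. Since $\Phi_y(\tau_y)\ge0$, we also have $C(\tau_y)\le y$.

\step{Step 2: the regret of a test can be charged to the event $G$.} We prove that
\begin{align}
C(\tau)&\ge\E[Z\,\1\{G,\tau=\infty\}]&&\text{for every test }\tau,\label{eq:price}\\
C(\tau)&=\E[Z\,\1\{G,\tau=\infty\}]&&\text{for }\tau\in\{\tau_y,\tau_{y+}\},\label{eq:fair}\\
0&=\P(G,\ Z=y,\ \tau_y=\infty)&&\text{for each fixed }y<\infty.\label{eq:ties}
\end{align}
For a test $\sigma$ with $C(\sigma)<\infty$ we have $\Phi_y(\sigma\wedge\tau_y)+\Phi_y(\sigma\vee\tau_y)=\Phi_y(\sigma)+\Phi_y(\tau_y)$. Step 1 therefore gives $\Phi_y(\sigma\wedge\tau_y)\ge\Phi_y(\sigma)$, that is,
\begin{equation}\label{eq:mod}
C(\sigma)-C(\sigma\wedge\tau_y)\ge y\,\P(G,\ \sigma=\infty,\ \tau_y<\infty).
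\end{equation}
Fix $\delta>0$. Since $\tau_0=0$, the events $D_k=\{\tau_{k\delta}<\infty=\tau_{(k+1)\delta}\}$, $k\ge0$, partition $\{Z<\infty\}$. On $D_k$ we have $k\delta\le Z\le(k+1)\delta$.

For (\ref{eq:price}) we may assume $C(\tau)<\infty$. Apply (\ref{eq:mod}) with $\sigma=\tau\wedge\tau_{(k+1)\delta}$ and $y=k\delta$, and sum over $k$:
$$C(\tau)\ge\sum_kk\delta\,\P(G,\tau=\infty,D_k)\ge\E[Z\,\1\{G,\tau=\infty,Z<\infty\}]-\delta.$$
Taking $\sigma=\tau$ and $y\to\infty$ in (\ref{eq:mod}) shows that $\P(G,\tau=\infty,Z=\infty)=0$. This proves (\ref{eq:price}). It also shows that a testable arm has $Z<\infty$ almost surely on $G$.

The optimality of $\tau_{(k+1)\delta}$ gives $C(\tau_{(k+1)\delta})-C(\tau_{k\delta})\le(k+1)\delta\,\P(G,D_k)$. Take $\delta=y/N$, sum over $k<N$ and let $N\to\infty$. Together with (\ref{eq:price}) this proves (\ref{eq:fair}) for $\tau_y$. As $y'\downarrow y$ we have $\tau_{y'}\downarrow\tau_{y+}$ and $\{\tau_{y'}=\infty\}\downarrow\{Z\le y\}=\{\tau_{y+}=\infty\}$, so dominated convergence gives (\ref{eq:fair}) for $\tau_{y+}$.

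As $y'\uparrow y>0$ we have $\tau_{y'}\uparrow\tau_y$ and $\{\tau_{y'}=\infty\}\uparrow\{Z<y\}$. Monotone convergence gives $C(\tau_y)=\E[Z\1\{G,Z<y\}]$, and comparison with (\ref{eq:fair}) proves (\ref{eq:ties}). The case $y=0$ is trivial.

\step{Step 3: a lower bound for every policy.} Let $W_j\ge0$ be any function of the rewards of arm $j$ that satisfies (\ref{eq:price}) in place of $Z_j$. We show, without using testability, that
\begin{equation}\label{eq:lower}
\BR^*\ge\Psi(W).
\end{equation}
Take a policy with $\BR<\infty$. Let $\omega_{-j}$ consist of the policy's randomness together with the distributions and entire reward sequences of the arms other than $j$. Under $\P$ it is independent of arm $j$. For fixed $\omega_{-j}$ the count $T_j$ is a test of arm $j$, because the first $s$ rewards of that arm determine whether it is ever pulled an $(s+1)$-th time.

Let $q_{j,s}=\P(j\in S\mid X_{j,1},\ldots,X_{j,s})$. Define $T'_j=\infty$ if $T_j=s<\infty$ and $q_{j,s}=1$, and $T_j'=T_j$ otherwise. For fixed $\omega_{-j}$ this is again a test, and $\Delta_jT'_j=\Delta_jT_j$ almost surely. On $\{\Delta_j>0\}$ we have $S=S\setminus j$, and $S\setminus j$ is a function of $\omega_{-j}$. Applying (\ref{eq:price}) conditionally on $\omega_{-j}$ gives
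\begin{align}
\BR=\sum_j\E\big[F(S\setminus j)\,\Delta_jT'_j\big]&\ge\sum_j\E\big[F(S\setminus j)\,W_j\1\{j\in S,\ T'_j=\infty\}\big]\notag\\
&=\E\Big[f(|S|-1)\sum_{j\in S^\circ}W_j\1\{T'_j=\infty\}\Big].\label{eq:shift}
\end{align}

The instances in (\ref{eq:shift}) may be impossible under $\pi$, so we must check how the policy behaves on them. For finite $s$ consider the event
$$A_{j,s}=\{F(S\setminus j)>0,\ T_j=s,\ T_k=\infty\text{ for some }k\notin S\cup\{j\}\}.$$
It is determined by $\omega_{-j}$ and the first $s$ rewards of arm $j$. On $A_{j,s}\cap\{j\notin S\}$ we have $F(S)\sum_k\Delta_kT_k=\infty$. Hence
$$\E[\1_{A_{j,s}}(1-q_{j,s})]=\P(A_{j,s},\ j\notin S)=0,$$
and so $T'_j=\infty$ almost surely on $A_{j,s}$.

Now suppose that $f(|S|-1)>0$ and $S^\circ\ne\emptyset$. If some arm outside $S$ is pulled infinitely often, we have just shown that $T_j'=\infty$ for all $j\in S^\circ$, almost surely. Otherwise, any basis that is played infinitely often lies in $S$. In both cases there is a basis $B\subset S$ with $T'_j=\infty$ for all $j\in B\cap S^\circ$. Thus (\ref{eq:shift}) is at least $\Psi(W)$.

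\step{Step 4: the index policy attains $\Psi(Z)$.} Define
$$\sigma_j=\min\Big\{s:\ j\text{ is spanned by }\{i\in S\setminus j:(Z_i,i)<(Z_{j,s},j)\}\Big\}.$$
The key of arm $i$ never exceeds $(Z_i,i)$. After $\sigma_j$ pulls, arm $j$ is therefore never in the greedy basis again, and $T_j\le\sigma_j$.

Fix $\omega_{-j}$ with $F(S\setminus j)>0$. Then $S\setminus j$ spans $j$, and almost surely $Z_i<\infty$ for all $i\in S\setminus j$. The condition defining $\sigma_j$ is monotone in $Z_{j,s}$, so $\sigma_j$ equals $\tau_y$ or $\tau_{y+}$ for some finite $y$ determined by $\omega_{-j}$. Repeating (\ref{eq:shift}) with the equality (\ref{eq:fair}) gives
$$\BR\le\E\Big[f(|S|-1)\sum_{j\in S^\circ}Z_j\1\{\sigma_j=\infty\}\Big].$$

Let $i,j\in S$ satisfy $(Z_i,i)<(Z_j,j)$. Then almost surely $(Z_i,i)<(Z_{j,s},j)$ for all large $s$. This is clear if $Z_i<Z_j$. If $Z_i=Z_j$, it follows from (\ref{eq:ties}) applied to arm $j$ conditionally on $Z_i$. Consequently, $\sigma_j=\infty$ implies that $j$ belongs to the greedy basis of $S$ for the keys $(Z_i,i)$. That basis minimizes $\sum_{j\in B}Z_j$ over bases $B\subset S$. Every such basis contains $S\setminus S^\circ$, so it also minimizes $\sum_{j\in B\cap S^\circ}Z_j$. Hence $\BR\le\Psi(Z)$, which matches (\ref{eq:lower}).

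\step{Step 5: finite horizons.} Let $v_n$ be the optimal $n$-round regret as a function of the current posterior on $\theta$. The sequence $v_n$ increases to a limit $v$, and $v(\pi)\le\BR^*$. The Bellman recursion takes a minimum over finitely many bases, so it passes to the increasing limit, and $v$ is a nonnegative fixed point. The policy that always plays a minimizing basis for $v$ then has $n$-round regret at most $v(\pi)$ for every $n$. Thus $v(\pi)=\BR^*$.
\end{proof}

The value has a simple form in the symmetric case. Let $\gamma$ be a prior on optimal distributions and $\lambda$ a prior on suboptimal ones. Allowing randomized tests, put
$$c(\alpha)=\inf\{\E_\lambda[\Delta\tau]:\ \P_\gamma(\tau<\infty)\le\alpha\},\qquad V(\lambda)=\int_0^1c(\alpha)\,d\alpha.$$

\begin{corollary}\label{cor:area}
In the ordinary bandit, let one uniformly chosen arm be drawn from $\gamma$ and the others independently from $\lambda$. Assume that $\rho=(\gamma+\lambda)/2$ is testable. Let $Z,Z'$ be the suprema of the index, computed from $\rho$, for two independent arms drawn from $\gamma$. Then
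$$\BR^*=\frac{K-1}{2}\,\E\min(Z,Z')=(K-1)\,V(\lambda).$$
\end{corollary}

Each suboptimal arm thus costs exactly as much as an optimal test at a uniformly random level, whatever the number of arms.

\medskip
\begin{proof}
Here $f(1)=2^K/K$ and $\P(|S|=2)=\binom K22^{-K}$, which gives the first equality. Let $z(\cdot)$ be the quantile function of $Z$. By (\ref{eq:price}), a test of level $\alpha\in(0,1)$ satisfies
$$\E_\lambda[\Delta\tau]\ge\E_\gamma[Z\1\{\tau=\infty\}]\ge\int_0^{1-\alpha}z(u)\,du.$$
By (\ref{eq:fair}) and (\ref{eq:ties}), a mixture of $\tau_y$ and $\tau_{y+}$ with $y=z(1-\alpha)$ attains equality. Hence $V(\lambda)=\int_0^1(1-u)z(u)\,du=\frac12\E\min(Z,Z')$.
\end{proof}

\section{Thompson Sampling against the Bayes-optimal policy}\label{sec:ts}
Suppose now that $f$ is supported on $\{m\}$, so that $S$ is a basis under $\pi$. Thompson Sampling plays a basis drawn from the posterior law of $S$. Define the \emph{gap-weighted prior}
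$$\tilde\pi(d\theta)\propto\Big(\prod_{j\notin S}\Delta_j\Big)\,\pi(d\theta).$$
When mistakes are counted, $\tilde\pi=\pi$. Regret is always measured under $\pi$, and testability is not needed in this section.

\begin{theorem}\label{th:ts}
(a) In the ordinary bandit, Thompson Sampling run with $\tilde\pi$ satisfies $\BR\le2\,\BR^*$.

\noindent(b) On any matroid, if every $\Delta_i$ takes values in $\{0,1\}$, Thompson Sampling satisfies $\BR\le4\,\BR^*$.
\end{theorem}

Two noiseless arms show that the constant in (a) is sharp. If the gap is $1$ and arm $2$ is optimal with a small probability $p$, then $\BR=2p(1-p)$ and $\BR^*=p$. They also show that the weighting is needed. If the two arms are equally likely to be optimal, and have gaps $\varepsilon$ and $1$ when they are not, then sampling from $\pi$ costs $(1+\varepsilon)/4$ while $\BR^*=\varepsilon/2$.

\medskip
\begin{proof}
Both parts compare Thompson Sampling with an explicit instance of (\ref{eq:lower}).

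\step{Step 1: an explicit charge.} Let $d_{j,s}=\E[\Delta_j\mid X_{j,1},\ldots,X_{j,s}]$ and
$$M_{j,s}=d_{j,s}/q_{j,s}\in[0,\infty],\qquad L_{j,s}=\sum_{u=0}^sM_{j,u},\qquad L_j=\sum_{u\ge0}M_{j,u}.$$
Almost surely, $M_{j,s}<\infty$ when $j\in S$, and $M_{j,s}>0$ when $j\notin S$. Let $A\subset\{M_{j,s}<\infty\}$ be determined by the first $s$ rewards of arm $j$ and by variables independent of that arm. Then
\begin{equation}\label{eq:com}
\E[\Delta_j\1_A]=\E[q_{j,s}M_{j,s}\1_A]=\E[\1\{j\in S\}M_{j,s}\1_A].
\end{equation}
Taking $A=\{\tau>s,\ M_{j,s}<\infty\}$ and summing over $s$ shows that $L_j$ satisfies (\ref{eq:price}). Hence $\BR^*\ge\Psi(L)$.

\step{Step 2: proof of (a).} Write $q_i,d_i,M_i$ for the current values. Under $\tilde\pi$, the posterior probability of $S=\{i\}$ is proportional to $q_i\prod_{k\ne i}d_k$, and hence to $1/M_i$. An arm with $M_i=0$ has probability one.

We use the exponential embedding of Athreya and Karlin \cite{AK68}. Let $\xi_{i,u}$ be independent standard exponential variables, and put $\Gamma_{i,s}=\sum_{u=0}^sM_{i,u}\xi_{i,u}$ and $\Gamma_i=\sup_s\Gamma_{i,s}$. In each round, pull the arm with the smallest $\Gamma_{i,s}$, where $s$ is its current number of pulls. By memorylessness this realizes the policy, and ties for the minimum have probability zero. When $S=\{i\}$ and $j\ne i$, we obtain
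$$T_j\le\#\{s\ge0:\Gamma_{j,s}<\Gamma_i\}.$$
For $b,M\in[0,\infty)$ and $a\in[0,\infty]$, a standard exponential $\xi$ satisfies
$$M\,\P(b+M\xi<a)=\E\min(b+M\xi,a)-\min(b,a).$$
Apply (\ref{eq:com}) with $A=\{\Gamma_{j,s}<a\}$, integrate over $\xi_{j,s}$ with this identity, and sum over $s$. The sum telescopes:
$$\E\big[\Delta_j\,\#\{s:\Gamma_{j,s}<a\}\big]=\E\big[\1\{j\in S\}\min(\Gamma_j,a)\big].$$
Take $a=\Gamma_i$, which is independent of arm $j$, and sum over ordered pairs $(i,j)$ as in (\ref{eq:shift}). This gives
$$\BR\le2f(1)\,\E\Big[\1\{|S|=2\}\min_{j\in S}\Gamma_j\Big]\le2\Psi(L).$$
The last inequality holds because averaging $\Gamma_j$ over the exponential variables gives $L_j$, and the mean of a minimum is at most the minimum of the means.

\step{Step 3: proof of (b).} In each round, order the arms by their current values $L_{i,s}$, breaking ties by label. Given bases $B,B'$, call $j\in B'\setminus B$ \emph{early} if it is not the last element of the unique circuit in $B\cup\{j\}$. Define the early elements of $B\setminus B'$ symmetrically.

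An element of the symmetric difference that is not early is spanned by earlier elements of $B\cup B'$. The greedy algorithm on $B\cup B'$ therefore rejects it. That algorithm rejects exactly $|B'\setminus B|$ elements, so at least half of the symmetric difference is early. Under $\pi$ and given the history, $S$ and the basis played are independent with the same law, and the order is fixed. By symmetry, $\BR$ is at most twice the expected number of pulls of suboptimal arms that are early with respect to $S$.

When $S\setminus j$ is a basis, let $b_j$ be the largest $L_i$ over the arms $i\ne j$ in the circuit of $(S\setminus j)\cup\{j\}$, with $\max\emptyset=0$. This does not depend on arm $j$. If pull number $s+1$ of a suboptimal arm $j$ is early, then $L_{j,s}$ is finite and at most $b_j$. By (\ref{eq:com}), for every $b\in[0,\infty]$,
$$\E\big[\Delta_j\,\#\{s:L_{j,s}\le b,\ L_{j,s}<\infty\}\big]\le\E\big[\1\{j\in S\}\min(L_j,b)\big].$$
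Arguing again as in (\ref{eq:shift}),
$$\BR\le2\,\E\Big[f(|S|-1)\sum_{j\in S^\circ}\min(L_j,b_j)\Big].$$
Where the integrand is nonzero, $S$ is a spanning set of size $m+1$. Then $S^\circ$ is its unique circuit, and its bases are the sets $S\setminus k$ with $k\in S^\circ$. So the minimum in $\Psi(L)$ is the sum of all the $L_j$, $j\in S^\circ$, except the largest. The sum in the display exceeds this by the second largest, and is therefore at most twice as big. Hence $\BR\le4\Psi(L)$.
\end{proof}

\section{All achievable additive regret bounds}\label{sec:freq}
We return to the ordinary bandit and drop the prior. Fix a distribution $\nu_*$ and a family $\cD$ of distributions with smaller means, all dominated by one $\sigma$-finite measure. An \emph{instance} has one arm with distribution $\nu_*$ and all other arms in $\cD$. This covers Bernoulli or unit-variance Gaussian rewards with known $\mu^*$, with or without a known lower bound on the gaps. We take $\gamma=\delta_{\nu_*}$ in the definition of $V$.

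A \emph{$p$-process} is a sequence $1\ge p_0\ge p_1\ge\cdots\ge0$ such that $p_s$ is a function of the first $s$ rewards of an arm and of independent randomness, and $\P_{\nu_*}(\inf_sp_s\le\alpha)\le\alpha$ for all $\alpha\in[0,1]$. These are the always-valid $p$-values of \cite{JKPW22}. The policy of Figure \ref{fig:p} is close in spirit to the confidence-level policies of Salomon and Audibert \cite{SA11}.

\begin{figure}[h]
\centering
\fbox{\begin{minipage}{0.93\textwidth}
Run a given $p$-process on the rewards of each arm, with independent randomness for different arms. In each round, pull an arm whose current $p$-value is largest.
\end{minipage}}
\caption{The largest $p$-value policy.}\label{fig:p}
\end{figure}

\begin{theorem}\label{th:freq}
For a function $g:\cD\to[0,\infty)$, the following are equivalent.
\begin{itemize}
\item[(i)] For some $K\ge2$, some policy satisfies $R(\theta)\le\sum_{i\notin S}g(\nu_i)$ on all instances.
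\item[(ii)] $\int g\,d\lambda\ge V(\lambda)$ for every finitely supported probability $\lambda$ on $\cD$.
\item[(iii)] Some $p$-process satisfies $\Delta(\nu)\,\E_\nu\sum_{s\ge0}p_s\le g(\nu)$ for all $\nu\in\cD$.
\end{itemize}
With the process in (iii), the policy of Figure \ref{fig:p} satisfies the bound in (i) for every $K$.
\end{theorem}

No constant factor is lost in these equivalences. Taking $g$ constant shows that the minimax total regret is exactly $(K-1)\sup_\lambda V(\lambda)$, with $\lambda$ as in (ii).

\medskip
\begin{proof}
Call $\nu\mapsto\Delta(\nu)\E_\nu\sum_sp_s$ the \emph{profile} of a $p$-process.

\step{Step 1: (iii) implies (i), and (i) implies (ii).} Arm $j$ receives pull number $s+1$ only if its $p$-value $p_{j,s}$ is at least the infimum of the $p$-values of the optimal arm. Given arm $j$, this has probability at most $p_{j,s}$. Thus $\E_\theta T_j\le\E_{\nu_j}\sum_sp_s$, for every $K$.

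Now let $\lambda$ have finite support. For each $\nu$ in the support choose a set $A$ with $\nu(A)<\nu_*(A)$, and apply the sub-Gaussian test of Section \ref{sec:index} to the variables $\1\{X_s\in A\}$. Split the level equally among these tests and stop when the first one stops. This proves testability and gives $c(\alpha)=O(1+\log(1/\alpha))$, so $V(\lambda)<\infty$. Averaging (i) over the prior of Corollary \ref{cor:area} gives (ii).

\step{Step 2: the index defines a $p$-process.} Fix a finitely supported $\lambda$, and use the notation of Corollary \ref{cor:area}. With $U$ uniform on $[0,1]$, put
$$H(y)=\P(Z'>y)+U\,\P(Z'=y),\qquad p_s=H(Z_s).$$
The function $H$ is nonincreasing, and $H(Z)$ is uniform under $\nu_*$. So $(p_s)$ is a $p$-process. Averaging over $U$ and then using (\ref{eq:fair}) and (\ref{eq:ties}), the $\lambda$-average of its profile is
$$\int\E_\lambda\Big[\Delta\,\frac{\tau_y+\tau_{y+}}2\Big]\,\P(Z'\in dy)=\frac12\,\E\big[Z\1\{Z<Z'\}+Z\1\{Z\le Z'\}\big]=\frac12\,\E\min(Z,Z')=V(\lambda).$$

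\step{Step 3: compactness.} Let $\kappa$ be a probability dominating $\nu_*$ and $\cD$. Consider the laws $Q$ of pairs of sequences $(x,p)$ with the following properties: the $x_u$ are i.i.d.\ from $\kappa$; $p$ is nonincreasing in $[0,1]$; and for each $s$ the vector $(x_1,\ldots,x_s,p_0,\ldots,p_s)$ is independent of $(x_u)_{u>s}$. These are the laws obtained by generating $p$ sequentially from $x$ with independent randomness. Since the law of $x$ is fixed, they form a convex, tight and weakly closed set, which is therefore compact.

If $\nu$ has density $h$ with respect to $\kappa$ and $\varphi$ is continuous on $[0,1]$, then
$$\E_\nu\varphi(p_s)=\E_Q[h(x_1)\cdots h(x_s)\,\varphi(p_s)].$$
This is continuous in $Q$, because the product of densities can be approximated in $L^1(\kappa^{\otimes s})$ by bounded continuous functions. It follows that $\P_{\nu_*}(p_s<\alpha)$ and $\E_\nu\sum_sp_s$ are affine and lower semicontinuous in $Q$. Being a $p$-process is equivalent to $\P_{\nu_*}(p_s<\alpha)\le\alpha$ for all $s$ and $\alpha$. Thus $p$-processes form a convex compact set, on which each coordinate of the profile is affine and lower semicontinuous.

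\step{Step 4: (ii) implies (iii).} By compactness it suffices to treat a finite family $\cD$. Let $\mathcal U\subset[0,\infty)^{\cD}$ be the set of vectors that dominate some profile. It is nonempty by Step 2, closed and convex by Step 3, and stable under increasing any coordinate. If $g\notin\mathcal U$, separation gives a nonnegative vector $\lambda$ with
$$\langle\lambda,g\rangle<\inf_{v\in\mathcal U}\langle\lambda,v\rangle.$$
Increasing $\lambda$ slightly preserves this inequality, so we may take $\lambda$ to be a probability with full support. Step 2 then provides $v\in\mathcal U$ with $\langle\lambda,v\rangle=V(\lambda)$, which contradicts (ii).
\end{proof}

\section{Optimal regret for arms known up to a permutation}\label{sec:perm}
Fix distinct and mutually absolutely continuous distributions $\nu_*,\nu^1,\ldots,\nu^r$, where $\nu_*$ has the strictly largest mean. The agent knows that one arm has distribution $\nu_*$ and that exactly $N_k$ arms have distribution $\nu^k$. The prior is uniform over all arrangements, so by symmetry $\BR^*$ is also the minimax regret. For $r\ge2$ this prior is not of the form (\ref{eq:prior}).

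\begin{theorem}\label{th:perm}
Suppose that $K\to\infty$ and $N_k/K\to\lambda_k>0$ for each $k$, and let $\lambda=\sum_k\lambda_k\delta_{\nu^k}$. Then
$$\BR^*/K\to V(\lambda).$$
The limit is attained by the policy of Figure \ref{fig:p}, with a $p$-process that does not depend on $K$ or on the exact counts.
\end{theorem}

To first order, the exact counts are therefore worth no more than their proportions. This is a bandit counterpart of a theorem of Hannan and Robbins \cite{HR55} on compound decisions.

\medskip
\begin{proof}
The process from Step 2 of the previous proof has a finite profile $g$ with $\int g\,d\lambda=V(\lambda)$. Its regret is at most $\sum_kN_kg(\nu^k)=K(V(\lambda)+o(1))$. It remains to prove the lower bound.

\step{Step 1: linearly many pulls cannot determine a count.} Take $\ell$ arms in uniformly random order, of which $b$ have distribution $\nu^1$ and the others $\nu^k$, where $k\ne1$. Let $Q_b$ be the law of the transcript of an adaptive procedure that makes at most $J\ell$ pulls, where $J$ is a fixed integer. We claim that if $\ell\to\infty$ and $a/\ell$ converges to a point of $(0,1)$, then $Q_a$ and $Q_{a+1}$ are at total variation distance $o(1)$, uniformly over procedures.

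Let $Q$ be the law under which each arm is independently $\nu^1$ with probability $a/\ell$, and $\nu^k$ otherwise. Let $N$ count the arms of the first kind, so that $Q_b=Q(\cdot\mid N=b)$. Under $Q$ and given the transcript, $N$ is a sum of independent Bernoulli variables whose parameters $\beta_i\in(0,1)$ are the one-arm posterior probabilities. There is a constant $\eta>0$ such that
\begin{equation}\label{eq:good}
\Big|N-\sum_i\beta_i\Big|\le\ell^{2/3}\qquad\text{and}\qquad\sum_i\beta_i(1-\beta_i)\ge\eta\ell
\end{equation}
with $Q$-probability $1-o(1/\ell)$. The first bound is Hoeffding's inequality given the transcript. For the second, mutual absolute continuity gives $\delta>0$ such that, with probability at least $0.9$, an arm's posterior stays in $[\delta,1-\delta]$ along its first $2J$ rewards. Except with exponentially small probability, $3\ell/4$ of the arms have this property. At least $\ell/2$ arms are pulled at most $2J$ times, so at least $\ell/4$ of the $\beta_i$ lie in $[\delta,1-\delta]$. Since $Q(N=a)\ge1/(\ell+1)$, the bounds (\ref{eq:good}) also hold with $Q_a$-probability $1-o(1)$.

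Let $z$ be the ratio of the posterior probabilities of $N=a$ and $N=a+1$. Multiply the odds of every Bernoulli variable by $z$. The values $a$ and $a+1$ then become equally likely. The law of a sum of independent Bernoulli variables is log-concave, and each of its modes is within $1$ of its mean \cite{Dar64}. Hence $a$ is a mode of the new law, and the new mean is within $1$ of $a$. On (\ref{eq:good}) with $N=a$,
$$1+\ell^{2/3}\ge\Big|\sum_i\Big(\frac{z\beta_i}{1-\beta_i+z\beta_i}-\beta_i\Big)\Big|=\sum_i\frac{\beta_i(1-\beta_i)|z-1|}{1-\beta_i+z\beta_i}\ge\eta\ell\,\frac{|z-1|}{\max(1,z)}.$$
So $z\to1$ in $Q_a$-probability. The likelihood ratio of the transcripts is
$$\frac{dQ_{a+1}}{dQ_a}=\frac1z\,\frac{Q(N=a)}{Q(N=a+1)}=\frac{a+1}{az},$$
which also tends to $1$ in $Q_a$-probability. This proves the claim.

\step{Step 2: reduction to two arms.} Let $\mathcal A$ be a $K$-armed policy with Bayesian regret $Kv$, where we may assume $v\le V(\lambda)+1$. Let $R_k$ be the part of this regret due to arms with distribution $\nu^k$. Fix integers $J$ and $n$.

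For each $k$ we define a two-armed policy $\mathcal B_k$. It simulates $K-2$ suboptimal arms, with the counts $N_1,\ldots,N_r$ except that $N_k$ is reduced by one. It shuffles them uniformly with its two real arms and runs $\mathcal A$. Only pulls of real arms count as rounds. If $\mathcal A$ requests more than $JK$ simulated pulls, $\mathcal B_k$ abandons the simulation and pulls its first real arm forever.

Suppose that the real arms are $\nu_*$ and $\nu^k$, in either order. Then $\mathcal B_k$ runs $\mathcal A$ under the correct prior, and the real suboptimal arm is a uniformly chosen one of the $N_k$ arms of its kind. By Markov's inequality, the simulation is abandoned with probability at most $v/(J\Delta_{\min})$, where $\Delta_{\min}$ and $\Delta_{\max}$ denote the extreme positive gaps. The $n$-round regret of $\mathcal B_k$ is therefore at most
$$\frac{R_k}{N_k}+\frac{nv\Delta_{\max}}{J\Delta_{\min}}.$$
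On the same instance, the same bound holds for $\mathcal B_1$ up to $o(1)$ as $K\to\infty$. To see this for $k\ne1$, condition on the randomness of $\mathcal A$, and on the positions and rewards of the real arms and of the simulated arms of kinds other than $1$ and $k$. These have the same law under both policies. The remaining $\ell=N_1+N_k-1$ arms include $N_1-1$ copies of $\nu^1$ under $\mathcal B_1$, and $N_1$ copies under $\mathcal B_k$. They receive $O(\ell)$ pulls, so Step 1 applies.

Let $v_n$ be the optimal $n$-round regret for the two-armed prior of Corollary \ref{cor:area}. Averaging the regret of the single policy $\mathcal B_1$ over this prior gives
$$v_n\le\sum_k\lambda_k\frac{R_k}{N_k}+\frac{nv\Delta_{\max}}{J\Delta_{\min}}+o(1)=v\Big(1+\frac{n\Delta_{\max}}{J\Delta_{\min}}\Big)+o(1).$$
Letting $K\to\infty$ and then $J\to\infty$ yields $\liminf\BR^*/K\ge v_n$. Finally, $v_n\to V(\lambda)$ by Theorem \ref{th:index} and Corollary \ref{cor:area}.
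\end{proof}

\end{document}
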